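\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\K}{\mathbf K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\partial}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Determinantal Coreset Bounds for $k$-Clustering\\ via Hadamard's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

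\begin{abstract}
A coreset replaces a large dataset by a small weighted subset with nearly the same clustering costs. Chakraborty, Mukherjee, Revankar and Tran proved a coreset bound for determinantal samplers with an arbitrary Hermitian kernel. From it they obtained coresets of size $\tilde O((k/\eps^2)^{d/(d+1)})$ for $(k,z)$-clustering of non-degenerate data in $\R^d$. Their argument imports a concentration theorem for determinantal processes and a variance estimate for orthogonal polynomial ensembles.

We give short proofs of both results that use neither input. One application of Hadamard's inequality compares a determinantal linear statistic with a sum of independent variables having the same mean and variance, and the general bound follows by a net argument. For the Euclidean result, a block-diagonal kernel and Hoeffding's inequality suffice. They give the smaller size $\tilde O((k/\eps^2)^{d/(d+2)})$ in linear time.
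\end{abstract}

\section{Introduction}

Clustering a large dataset becomes much cheaper once the data have been summarized. In \emph{$(k,z)$-clustering}, each point pays the $z$-th power of its distance to the nearest of $k$ centers, and an \emph{$\eps$-coreset} is a weighted subset that reproduces the total cost of every choice of centers up to relative error $\eps$. When the dimension is unrestricted, Euclidean coresets may need $\Omega(k\eps^{-2})$ points \cite{CLSS22}, and the optimal size is now known up to logarithms \cite{HHLX26}. In small dimension, better bounds are possible \cite{HHHW23}.

One route to such bounds is to sample from a determinantal point process (DPP), as proposed in \cite{TBA19}. Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST24} showed that this can beat independent sampling. Building on their work, Chakraborty, Mukherjee, Revankar and Tran proved a uniform error bound for Hermitian DPPs \cite[Theorem~3.1]{CMRT26}. They deduced coresets of size $\tilde O(k^{d/(d+1)}\eps^{-2d/(d+1)})$ for non-degenerate i.i.d.\ data in a cube \cite[Theorem~1.1]{CMRT26}.

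Most of the work behind these theorems lies in two cited results. The first is a tail bound for a linear statistic in terms of its variance. Breuer and Duits \cite{BD14} proved it for projection kernels by expanding a log-determinant into a series of traces and estimating the terms through commutators, and \cite[Theorem~1]{BGST24} extends it to Hermitian kernels. The second is the variance bound for a discretized orthogonal polynomial ensemble \cite{BGL21}, whose construction involves a density estimate and a spectral truncation. Can the theorems be proved without this machinery?

\medskip
\noindent\textbf{Our Contribution.}
We prove both theorems from textbook inequalities. Theorem~\ref{thm:general} is the general bound of \cite{CMRT26}, for every Hermitian kernel and every real $z\ge1$, with explicit constants. The new step is Proposition~\ref{prop:compare}. The moment generating function of a linear statistic is the determinant of a positive semidefinite matrix whose diagonal entries are themselves moment generating functions. Hadamard's inequality therefore bounds it by that of an independent sum, and in a suitable basis this sum has exactly the same variance. We have not found this comparison in the literature. Its closest relative is the theorem of Hough, Krishnapur, Peres and Vir\'ag \cite{HKPV06} that the number of points of a Hermitian DPP in a set is distributed as a sum of independent Bernoulli variables. The remaining step is a shortened form of the net argument of \cite{BGST24,CMRT26}. In particular, applying Minkowski's inequality to $z$-th roots of the cost is taken from \cite{CMRT26}.

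The Euclidean theorem only asks for one good sampler, and an elementary one gives more than is required.

\begin{theorem}[Informal]\label{thm:informal}
Let a dataset lie in a cube of diameter $1$ in $\R^d$ and have optimal $(k,z)$-cost at least $c>0$ per point. Then a determinantal sampler finds, in linear time, an $\eps$-coreset of size $\tilde O_{d,z,c}(k^{d/(d+2)}\eps^{-2d/(d+2)})$.
\end{theorem}

The notation suppresses logarithms and factors depending on the subscripts. The constants of \cite{CMRT26} also depend on $c$ (Remark~\ref{rem:data}), and Theorem~\ref{thm:euclid} makes our dependence explicit.

The sampler is a form of stratified sampling, and neither that method nor its rate is new. The variance $m^{-1-2/d}$ for $m$ strata goes back to Haber \cite{Hab66}. Chen \cite{Che09} built clustering coresets by uniform sampling within the parts of a partition, and Phillips \cite{Phi13} obtained the exponent $2d/(d+2)$ for kernel density estimates. Stratified samplers appear in the experiments of \cite{BGST24,CMRT26}. Closest to our result, Tran, Gupta, Bardenet and Ghosh \cite{TGBG26} prove Haber's rate for a discretized Haar DPP, for i.i.d.\ data with a $C^1$ density bounded below, and obtain coresets through \cite{BGST24}. By splitting crowded cells into small blocks, we avoid any assumption on a density.

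\section{Preliminaries}

\noindent\textbf{Notations.}
A \emph{$u$-net} of a metric space is a subset whose closed balls of radius $u$ cover the space, and $\mathcal N(\cC,u,\dist_\cC)$ is the least size of a $u$-net of $(\cC,\dist_\cC)$. For $\Omega\subseteq\R^d$ we give $\Omega^k$ the metric $\max_i\|y_i-y_i'\|$. If $\Omega$ lies in a ball of radius $r$, comparing volumes shows that a maximal $u$-separated subset of $\Omega$ has at most $(1+2r/u)^d$ points. Hence
\begin{equation}\label{eq:net}
\Omega^k\text{ has a $u$-net of size at most }(1+2r/u)^{kd}.
\end{equation}

Besides the inequalities of Markov and Minkowski, we use two classical facts. \emph{Hadamard's inequality} says that $\det G\le\prod_jG_{jj}$ for positive semidefinite $G$. \emph{Hoeffding's inequality} says that a sum of independent variables, confined to intervals of lengths $b_j$, deviates from its mean by at least $s>0$ with probability at most $2\exp(-2s^2/\sum_jb_j^2)$.

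\medskip
\noindent\textbf{$(k,z)$-Clustering and Coresets.}
Let $\cP$ be a dataset of $n$ points, with repeated points treated as distinct elements. For $\cS\subseteq\cP$ with weights $w\ge0$, put
\[
L(f)=\sum_{x\in\cP}f(x),\qquad L_\cS(f)=\sum_{x\in\cS}w(x)f(x).
\]
Fix a real $z\ge1$. For a tuple of centers $C=(y_1,\dots,y_k)$, repetitions allowed, let $\dist(x,C)=\min_i\|x-y_i\|$. The clustering cost of $C$ is $L(f_C)$, where $f_C(x)=\dist(x,C)^z$.

\begin{definition}[Coreset]
The weighted set $\cS$ is an \emph{$\eps$-coreset} if $|L_\cS(f_C)-L(f_C)|\le\eps L(f_C)$ for every tuple $C$ of candidate centers.
\end{definition}

\noindent\textbf{Determinantal samplers.}
Only finite ground sets are needed.

\begin{definition}[Discrete DPP]
A random subset $\cS\subseteq\cP$ is a \emph{DPP with kernel} $\K\in\mathbb C^{\cP\times\cP}$ if $\Prob(T\subseteq\cS)$ equals the principal minor $\det\K_T$ for every $T\subseteq\cP$. A \emph{determinantal sampler} is a DPP with all $\K(x,x)>0$ and with weights $w(x)=1/\K(x,x)$, so that $\E L_\cS(f)=L(f)$.
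\end{definition}

For any $g:\cP\to\R$, expanding the product gives
\begin{equation}\label{eq:gen}
\E\prod_{x\in\cS}(1+g(x))=\sum_{T\subseteq\cP}\det\K_T\prod_{x\in T}g(x)=\det\bigl(I+\diag(g)\K\bigr).
\end{equation}
Taking $g=-\mathbf 1_T$ shows that the principal minors of $I-\K$, like those of $\K$, are nonnegative. A Hermitian kernel therefore satisfies $0\preceq\K\preceq I$.

\section{Coreset Bounds beyond Worst-Case}

\subsection{Guarantees for general determinantal samplers}

In this subsection, $\{f_C:C\in\cC\}$ is any family of nonnegative functions on $\cP$ indexed by a metric space $(\cC,\dist_\cC)$. The assumptions are those of \cite{CMRT26}.
\begin{itemize}[leftmargin=4em]
\item[\textbf{(A.1)}] $\mathcal N(\cC,u,\dist_\cC)\le(c_\cC/u)^\ell$ for $0<u\le1$.
\item[\textbf{(A.2)}] $|f_C(x)^{1/z}-f_{C'}(x)^{1/z}|\le\dist_\cC(C,C')$ for all $x,C,C'$.
\item[\textbf{(B.1)}] $L(f_C)/n\ge c>0$ for all $C$.
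\end{itemize}
Write $R(C)=L_\cS(f_C)/L(f_C)$ and $M=\sup_C\|f_C\|_\infty$.

\begin{theorem}[General DPP Coreset Bound; {\cite[Theorem~3.1]{CMRT26}}]\label{thm:general}
Assume \textup{(A.1)}, \textup{(A.2)} and \textup{(B.1)}. Let $\cS$ be a determinantal sampler with Hermitian kernel $\K$ and expected size $m$. Suppose that $\K(x,x)\ge\rho m/n$ for all $x$, where $\rho>0$, that $|\cS|\le Bm$ almost surely, and that $\Var[L_\cS(f_C)/n]\le V$ for all $C$. Then for $0<\eps\le\min\{1,c_3mV/M\}$,
\[
\Prob\bigl(\exists C\in\cC:|R(C)-1|\ge\eps\bigr)\le2\exp\Bigl(c_1\ell-\ell\log\eps-\frac{c_2\eps^2}{V}\Bigr).
\]
Here $c_1=\log(c_\cC/\gamma)$, $c_2=c^2/16$ and $c_3=4\rho/c$, with $\gamma=\min\{1,\rho c^{1/z}/(20zB)\}$.
\end{theorem}

We first treat a single function.

\begin{proposition}[Comparison with an independent sum]\label{prop:compare}
Let $\cS$ be a DPP with Hermitian kernel, let $\phi:\cP\to[0,b]$ with $b>0$, and put $\Lambda=\sum_{x\in\cS}\phi(x)$. There are independent variables $Y_1,\dots,Y_n\in[0,b]$ whose sum $Y$ satisfies
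\[
\E Y=\E\Lambda,\qquad\Var Y=\Var\Lambda,\qquad\E e^{t\Lambda}\le\E e^{tY}\quad(t\in\R).
\]
Consequently, if $\Var\Lambda\le V$, then
\begin{equation}\label{eq:tail}
\Prob(|\Lambda-\E\Lambda|\ge s)\le2e^{-s^2/(4V)}\qquad\text{for }0<s\le2V/b.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Phi=\diag(\phi)$. Choose a unitary $H$ that diagonalizes $\K^{1/2}\Phi\K^{1/2}$, and set $U=\K^{1/2}H$. Then $UU^*=\K$, $U^*U\preceq I$, and $U^*\Phi U$ is diagonal. By \eqref{eq:gen} and the identity $\det(I+XZ)=\det(I+ZX)$,
\[
\E e^{t\Lambda}=\det\bigl(I+(e^{t\Phi}-I)UU^*\bigr)=\det G(t),
\qquad G(t):=(I-U^*U)+U^*e^{t\Phi}U\succeq0.
\]
The columns of $U$ have norm at most $1$. Independently for each $j$, pick $x\in\cP$ with probability $|U_{xj}|^2$ and set $Y_j=\phi(x)$; with the remaining probability set $Y_j=0$. Then $\E e^{tY_j}=G_{jj}(t)$, so Hadamard's inequality reads
\[
\E e^{t\Lambda}=\det G(t)\le\prod_jG_{jj}(t)=\E e^{tY}.
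\]
As $t\to0$ we have $G(t)=I+tU^*\Phi U+O(t^2)$, so the off-diagonal entries of $G(t)$ are $O(t^2)$. Every term of the determinant other than the diagonal product contains at least two of them. The two sides of the last inequality thus differ by $O(t^4)$, and so $\Lambda$ and $Y$ have the same mean and variance.

The tail bound is now the usual one for independent variables. Since $e^y\le1+y+y^2$ on $[-1,1]$, for $|t|\le1/b$ we get
\[
\E e^{t(\Lambda-\E\Lambda)}\le\prod_j\E e^{t(Y_j-\E Y_j)}\le\prod_j(1+t^2\Var Y_j)\le e^{t^2V}.
\]
Markov's inequality with $t=\pm s/(2V)$ gives \eqref{eq:tail}.
\end{proof}

Next, a small relative error at one parameter persists at nearby parameters.

\begin{proposition}[Passing to a net]\label{prop:net}
Assume \textup{(A.2)} and \textup{(B.1)}. Let $0<\eps\le1$, and let $\cS$ have total weight at most $Wn$, where $W\ge1$. If $|R(C')-1|\le\eps/2$ and $\dist_\cC(C,C')\le\eps c^{1/z}/(20zW)$, then $|R(C)-1|<\eps$.
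\end{proposition}

\begin{proof}
Let $h(C)$ be either $(L(f_C)/n)^{1/z}$ or $(L_\cS(f_C)/n)^{1/z}$. This is the $L^z$ norm of $f_C^{1/z}$ for a measure of mass at most $W$, so $h$ is $W$-Lipschitz by (A.2) and Minkowski's inequality. In both cases $h(C')\ge c^{1/z}/2$, whence $|h(C)/h(C')-1|\le\eta:=\eps/(10z)$. Thus $R(C)/R(C')$ and its reciprocal are both at least $\bigl(\frac{1-\eta}{1+\eta}\bigr)^z\ge1-2z\eta=1-\eps/5$, and
\[
1-\eps<(1-\eps/2)(1-\eps/5)\le R(C)\le\frac{1+\eps/2}{1-\eps/5}<1+\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The total weight of $\cS$ is at most $Wn$ with $W=B/\rho$, and its mean is $n$, so $W\ge1$. By (A.1) there is a $\gamma\eps$-net of size at most $\exp(c_1\ell-\ell\log\eps)$. By Proposition~\ref{prop:net}, the event in the theorem forces $|R(C')-1|>\eps/2$ at some point $C'$ of this net.

Fix $C'$ and take $\phi(x)=f_{C'}(x)/(n\K(x,x))$, which lies in $[0,b]$ for $b=M/(\rho m)$. Then $\Lambda=L_\cS(f_{C'})/n$ has mean at least $c$, and $s=c\eps/2$ is at most $2V/b$ by the hypothesis on $\eps$. Hence \eqref{eq:tail} gives
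\[
\Prob\bigl(|R(C')-1|>\eps/2\bigr)\le\Prob\bigl(|\Lambda-\E\Lambda|\ge c\eps/2\bigr)\le2e^{-c^2\eps^2/(16V)}.
\]
A union bound over the net finishes the proof.
\end{proof}

\subsection{Euclidean $(k,z)$-Clustering}

We return to $f_C(x)=\dist(x,C)^z$, for which (A.2) follows from the triangle inequality. We first recover \cite[Corollary~3.2]{CMRT26}. As in the proof given there, the data and the candidate centers lie in a bounded set.

\begin{corollary}[Coreset Size from a Variance Bound]\label{cor:size}
Let $\cP\subseteq\Omega\subset\R^d$, where $\Omega$ lies in a ball of radius $r$, and assume \textup{(B.1)} on $\cC=\Omega^k$. Let $\cS$ be as in Theorem~\ref{thm:general} with $V=vm^{-1-1/d}$, and let $\eps,\delta\in(0,1]$. If
\[
\Bigl(\frac{v\,[c_1kd+kd\log(1/\eps)+\log(2/\delta)]}{c_2\eps^2}\Bigr)^{d/(d+1)}\le m\le\Bigl(\frac{c_3v}{(2r)^z\eps}\Bigr)^d,
\]
then with probability at least $1-\delta$, the set $\cS$ is an $\eps$-coreset for centers in $\Omega$.
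\end{corollary}

\begin{proof}
By \eqref{eq:net}, (A.1) holds with $\ell=kd$ and $c_\cC=1+2r$. Since $M\le(2r)^z$, the upper bound on $m$ puts $\eps$ in the range of Theorem~\ref{thm:general}. The lower bound makes the failure probability at most $\delta$.
\end{proof}

It remains to exhibit a good sampler. Ours makes independent choices, so we can analyze it directly, with no upper bound on $m$ and no restriction on the centers.

\begin{theorem}[Euclidean Coresets; formal version of Theorem~\ref{thm:informal}]\label{thm:euclid}
Let $\cP$ lie in a given cube $Q\subset\R^d$ of diameter $1$, and assume \textup{(B.1)} on $\cC=(\R^d)^k$. For $\eps,\delta\in(0,1]$, put
\[
\tau=\frac{z^24^z}{c^2\eps^2}\Bigl(kd\log\frac{200z^2}{c\eps^2}+\log\frac2\delta\Bigr).
\]
There is a determinantal sampler, running in time $O_d(n)$, that returns at most $2^{d+1}\tau^{d/(d+2)}$ points. With probability at least $1-\delta$ they form an $\eps$-coreset for all centers in $\R^d$.
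\end{theorem}

Since $\tau\ge1$, this size is at most $2^{d+1}\tau^{d/(d+1)}$, which gives \cite[Theorem~1.1]{CMRT26}.

\begin{proof}
Placing a center in $Q$ shows that $c\le1$. Let $q=\lceil\tau^{1/(d+2)}\rceil$, so that $2q^d\le2^{d+1}\tau^{d/(d+2)}$. If $n\le q^d$, return $\cP$, which is the DPP with kernel $I$.

\emph{The sampler.} Otherwise cut $Q$ into $q^d$ cubes of diameter $1/q$. Split the data in each into blocks of size $\lceil n/q^d\rceil$ and at most one smaller block. This takes linear time and gives at most $2q^d$ blocks, each of size at most $2n/q^d$. From each block $A$, independently choose one uniform point and give it weight $|A|$. The total weight is exactly $n$. This is the determinantal sampler with $\K(x,y)=1/|A|$ when $x,y$ lie in the same block $A$, and $\K(x,y)=0$ otherwise.

\emph{One tuple of centers.} Fix $C$, and let $\sigma=\min_{x\in\cP}\dist(x,C)$ and $a=L(f_C)/n$. All the distances $\dist(x,C)$ lie in $[\sigma,\sigma+1]$, and $a\ge\max\{c,\sigma^z\}\ge c\max\{1,\sigma\}^z$. On a block, $f_C$ therefore varies by at most
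\[
z(\sigma+1)^{z-1}/q\le z2^{z-1}a/(cq).
\]
As $\sum_A|A|^2\le2n^2/q^d$, Hoeffding's inequality with $s=\eps na/2$ yields
\begin{equation}\label{eq:hoeffding}
\Prob\bigl(|R(C)-1|>\eps/2\bigr)\le2\exp\Bigl(-\frac{c^2\eps^2q^{d+2}}{z^24^z}\Bigr)\le\delta\Bigl(\frac{200z^2}{c\eps^2}\Bigr)^{-kd}.
\end{equation}

\emph{All tuples of centers.} If $\sigma\ge2z/\eps$, the values of $f_C$ on $\cP$ agree up to a factor $(1+1/\sigma)^z\le e^{\eps/2}\le1+\eps$. Both $L(f_C)/n$ and $L_\cS(f_C)/n$ are averages of these values, so $|R(C)-1|\le\eps$ for every outcome of the sampling.

If $\sigma<2z/\eps$, every center that is nearest to some data point lies within $\sigma+2\le4z/\eps$ of the midpoint of $Q$. Replacing the other centers by copies of these leaves $f_C$ unchanged on $\cP$. So it suffices to treat $C\in\Omega^k$, where $\Omega$ is a fixed ball of radius $4z/\eps$. By \eqref{eq:net}, $\Omega^k$ has a $c\eps/(20z)$-net of size at most $(200z^2/(c\eps^2))^{kd}$. By \eqref{eq:hoeffding}, with probability at least $1-\delta$ we have $|R-1|\le\eps/2$ on the whole net. Since $c\le c^{1/z}$, Proposition~\ref{prop:net} with $W=1$ then gives $|R-1|<\eps$ on $\Omega^k$.
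\end{proof}

\paragraph{Discussion of the Assumptions}

\begin{remark}[On the data]\label{rem:data}
Theorem~1.1 of \cite{CMRT26} is derived for i.i.d.\ data that lie in a cube and satisfy (B.1); see Remarks~1 and~2 there. After rescaling, Theorem~\ref{thm:euclid} covers all such data, and it does not need them to be random. It is enough to know (B.1) for centers in $\cP$. Indeed, moving each center to its nearest data point at most doubles every $\dist(x,C)$, so (B.1) then holds for all centers with constant $c/2^z$. For completeness, Appendix~\ref{app:data} verifies (B.1) for i.i.d.\ data.

The dependence on $c$, which enters \cite{CMRT26} through $c_2$, cannot be dropped from a bound that is sublinear in $k$. If $\cP$ has more than $k$ distinct points, so does every $\eps$-coreset with $\eps<1$, since otherwise centers placed on the coreset would give it cost zero.
\end{remark}

\begin{remark}[On the range of $\eps$]
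The condition $\eps\le1$ is left implicit in the statement of \cite[Theorem~3.1]{CMRT26} and appears in the last line of its proof. Some such condition is necessary. Take $\cC=[0,1]^2$, $\ell=2$, $f_C=n\mathbf 1_{\{x_1\}}$ for all $C$, and let $\cS$ be one uniform point, so that $m=B=\rho=c=1$. The relative error is $n-1$ with probability $1/n$. But for $V$ large enough, $\eps=n-1$ would be admissible and the bound would be $O(n^{-2})$.
\end{remark}

\section{Conclusion and Future Work}

The determinantal coreset bound follows from Hadamard's inequality and a net, and its Euclidean consequence follows from Hoeffding's inequality and the same net argument. Proposition~\ref{prop:compare} also transfers other bounds proved through exponential moments, such as Bennett's inequality, to Hermitian DPPs on finite sets with their classical constants. The proof uses the positivity of $G(t)$, and we do not know whether a similar comparison holds for the non-symmetric kernels studied in \cite{BGST24}.

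\appendix
\section{Assumption (B.1) for random data}\label{app:data}

The following is the bounded case of \cite[Theorem~B.2]{CMRT26}, with the same standard argument.

\begin{proposition}
Let $\cP$ consist of $n$ independent samples from a distribution $\mu$ on a cube $Q\subset\R^d$ of diameter $1$, and suppose that $\kappa:=\inf_C\E_{X\sim\mu}\dist(X,C)^z>0$. Then \textup{(B.1)} holds on $(\R^d)^k$ with $c=\kappa/2$, except with probability at most $2(1+4z/\kappa)^{kd}e^{-n\kappa^2/8}$.
\end{proposition}

\begin{proof}
Projecting the centers onto $Q$ does not increase the cost, so we may take $C\in Q^k$. For $x\in Q$, the value $f_C(x)$ then lies in $[0,1]$ and is $z$-Lipschitz in $C$. By \eqref{eq:net}, $Q^k$ has a $\kappa/(4z)$-net of size at most $(1+4z/\kappa)^{kd}$. By Hoeffding's inequality, $L(f_C)/n\ge3\kappa/4$ on the whole net, except with the stated probability. The Lipschitz bound then gives $L(f_C)/n\ge\kappa/2$ on $Q^k$.
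\end{proof}

\end{document}
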